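# Limits of Hyperanalytic Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperanalytic denoising keeps or kills a wavelet coefficient according to its size and that of the matching coefficients of a set of quadrature components. The worst-case cost of this strategy is determined for periodic images of $K$ pixels in Gaussian white noise, and any compactly supported orthonormal separable wavelet. The cost is the ratio of the risk to that of a shift-invariant oracle, which is of order $\log K$ for hard thresholding. For every system of antisymmetric filters that conserves energy exactly, the ratio is at least $K^{1/2-o(1)}$. A system attaining this exponent is constructed; it has long-range taps and a growing number of components. Spatially localized systems and the hypercomplex transform give $K^{1-o(1)}$. When the oracle is adjusted for a dynamic range $K^a$, these exponents become $\min(2a/3,1/2)$ and $\min(a,1)$.

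The bounds also limit every rule based on a coefficient and its quadrature magnitude. If such a rule keeps the ratio at $K^{o(1)}$ for unlimited range, its peak risk at equal means is asymptotically at best half that of hard thresholding. This is attained, whilst localized systems and the hypercomplex transform allow no reduction. The optimal exponent is also found when energy is conserved only approximately.

## I. Introduction

This paper asks how much can be gained, and how much lost, by letting quadrature components decide which wavelet coefficients of a noisy image are kept. The standard of comparison is due to Donoho and Johnstone [2]. For any image of $K$ pixels in unit white noise, thresholding at $\sqrt{2\log K}$ has a risk within a factor $O(\log K)$ of that of an oracle who knows which coefficients to keep. The logarithm is paid on coefficients just below the threshold, whose risk is about $2\log K$.

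Several methods lower this peak by consulting further coefficients. Cai and Silverman [3] use neighbours. Cai showed that block thresholding retains an oracle inequality [4], and bounded the number of coefficients that an adaptive rule must pool [5]. Fryzlewicz [6] treats pairs of coefficients, and Olhede and Walden [7] use the Hilbert transform of the signal.

Olhede [1] extended the last method to images. She defined a general class of quadrature components and studied the Riesz and hypercomplex transforms. When the components have means as large as that of the coefficient, her risk formula leads to a peak that is lower by factors of two and four respectively. That analysis concerns one coefficient, and the risk without signal is evaluated with all means equal to zero. We know of no earlier bound on the total risk over all images.

The missing case is a coefficient with zero mean whose quadrature means are large, so that its noise is kept. In the continuum, vanishing moments suppress the tails of the Hilbert transform of a wavelet [8]. On a pixel grid they do not suffice. An antisymmetric filter vanishes at the checkerboard frequency, where the finest wavelets respond most strongly. If energy is conserved at all nearby frequencies, the filter must have many taps, and each bright pixel then causes many noise coefficients to be kept.

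We determine how far a better choice of components, wavelet or rule can reduce this effect.

- Among exact quadrature systems the best oracle factor is $K^{1/2+o(1)}$, or $K^{2a/3+o(1)}$ at dynamic range $K^a$ with $a\le3/4$. Localized systems and the hypercomplex transform are worse by a power of $K$ (section III-C).
- Rules based on the coefficient and its quadrature magnitude can restore an oracle factor $K^{o(1)}$. At unlimited range and equal means, the largest gain in peak risk that then remains is exactly two (section III-D).

The upper bounds rest on writing the constant one, away from four frequencies, as a sum of squares of sine polynomials with only $K^{1/2+o(1)}$ frequencies in all (section II-D). Sparse sums of squares on finite groups were studied by Fawzi, Saunderson and Parrilo [9] and by Yang, Ye and Zhi [10]. Their general bounds give no power saving here, because our function has $K/4$ Fourier coefficients, and they impose no antisymmetry.

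The proofs use random Cayley graphs [11], frequency doubling as in [12], and the dominant constant term of [10]. The lower bounds use counting as in the discrete uncertainty principle [13], Stein's random translates [14], and a change of measure in the manner of Brown and Low [15].

## II. Image Model

### A. Image Structure

Let $N=2^{J_0}$, $K=N^2$ and $G=\mathbb Z_N^2$. We observe
$$Y_x=q_x+\epsilon_x,\qquad x\in G,$$
where the $\epsilon_x$ are independent $N(0,1)$. Fix a real orthonormal wavelet filter $h$ of finite length and zero sum. Let $\{\psi_\xi\}$ be the periodic separable wavelet basis of any depth $1\le J\le J_0$, scaling vectors included, and put $\mu_\xi(q)=\langle q,\psi_\xi\rangle$. Limits are taken as $N\to\infty$, and $c,C$ denote positive constants independent of $N$.

For $f\in(N^{-1}\mathbb Z/\mathbb Z)^2$ write $V(f)=\hat v(f)=\sum_xv_xe^{-2\pi if\cdot x}$. For functions of $f$, the norm $\|\cdot\|_2$ is the root mean square, so that $\|v\|_2=\|V\|_2$. Put
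$$T=\{0,\tfrac12\}^2,\qquad f_*=(\tfrac12,\tfrac12).$$

Each pixel lies in the support of at most $CJ$ basis vectors. The finest diagonal subband $\mathcal D$ consists of the $K/4$ translates of $\psi=h\otimes h$ by $x\in2G$. We have $|\hat\psi|\le2$, with equality at $f_*$.

**Definition II.1 (Oracle Factor).** Fix $a\in(0,\infty]$ and let $A=K^a$. Set
$$\mathcal B_A(q)=1+\max_{z\in G}\sum_\xi\min\{\mu_\xi(q(\cdot-z))^2,1\}+\frac{\|q\|_2^2}{A^2},\qquad 
\rho_A=\sup_q\frac{\mathrm E\|\hat q-q\|_2^2}{\mathcal B_A(q)}.$$

The middle term is the oracle risk of [2], made shift-invariant to accommodate cycle-spinning [16]. For bounded $J$ this changes it by a bounded factor. The last term discounts errors below a relative precision $1/A$. It is at most the middle term when all $|\mu_\xi|\le A$, so we call $A$ the *dynamic range*.

Since $\mathcal B_A$ is at least the classical benchmark, our lower bounds hold for that benchmark too. Hard thresholding has $\rho_\infty=O(\log K)$.

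### B. Quadrature Components

**Definition II.2 (Banks and Quadrature Systems).** A *bank* is a filter $v:G\to\mathbb R^L$, for any $L$, with $|V(f)|\le1$ for all $f$ and $\langle v*\psi_\xi,\psi_\xi\rangle=0$ for all $\xi$. Its *taps* are the $x$ with $v_x\ne0$. Its *defect* $\omega$ and *spread* $D$ are given by
$$\omega=\big\|1-|V|\big\|_2^2,\qquad D^2=\sum_x|x|^2|v_x|^2,$$
where $|x|$ is the periodic distance to the origin. A *quadrature system* is an odd bank, $v_{-x}=-v_x$, with $|V|=1$ outside $T$.

This is the digital form of the first three conditions of [1, Definition II.1]. A filtered image is orthogonal to the original for every $q$ exactly when the filter is odd. The energy condition $\sum_l|V_l|^2=C_L$ becomes $|V|=1$ after normalization.

Odd filters vanish on $T$, so quadrature systems have the least possible defect, $4/K$. A bounded number of further exceptional frequencies leaves the defect $O(1/K)$.

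The fourth condition of [1] asks informally for similar spatial support. We call a system *localized* if $D=K^{o(1)}$.

### C. The Riesz and Hypercomplex Transforms

The *hypercomplex bank* is $(H_1,H_2,H_1H_2)/\sqrt3$, where $H_l=-i\,\mathrm{sgn}f_l$, set to zero at $f_l=0,\frac12$. Its third filter is even, but it is a bank because the basis is separable.

The *Riesz bank* has $V_l=-if_l/|f|$ on $(-\frac12,\frac12]^2$. We set $V_l=0$ at $f=0$ and where $f_l=\frac12$, so that the filter is real.

By Parseval's identity,
$$16D^2\le\sum_{l=1}^2\sum_f|V(f+e_l/N)-V(f)|^2 .$$
Hence the Riesz bank has $D^2=O(N)$, the main contribution coming from the lines $f_l=\frac12$. The same inequality gives $D^2=O(\log N)$ for the quadrature system obtained by normalizing $-i(\sin2\pi f_1,\sin2\pi f_2)$ to unit length. Thus localized systems exist.

### D. Sparse Quadrature Components

For a quadrature system, $1-|V|^2$ is the indicator of $T$, which has $K/4$ nonzero Fourier coefficients. The system therefore has at least $N/2-1$ taps. This count is nearly attained.

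**Proposition 1 (Sparse Systems).** *Let $v_0$ be a fixed, finitely supported, odd vector filter with $|V_0|<1$ on the whole frequency torus; $v_0=0$ is allowed.*

1. *For $1\le n\le N$ there is an odd bank $s$ with at most $nK^{o(1)}$ taps and defect at most $4/K+1/(4n^2)$. There is also a quadrature system $v$ with $|V-S|\le1/(2n)$ everywhere.*
2. *There is a quadrature system with at most $NK^{o(1)}$ taps.*

*Each of these banks has $v_0$ as its first components.*

*Proof:* See Appendix A.

Taking $v_0$ to be a slightly damped Fejér mean of the Riesz multiplier makes these systems as close to the Riesz bank, in mean square over frequency, as we please.

## III. Estimation

### A. Defining Estimates

Write
$$W_\xi=\langle Y,\psi_\xi\rangle=\mu_\xi+Z_\xi,\qquad \mathbf Q_\xi=\langle v*Y,\psi_\xi\rangle=\nu_\xi+\mathbf n_\xi ,$$
where $\nu_\xi=\nu_\xi(q)\in\mathbb R^L$ is the mean. By Definition II.2, $Z_\xi\sim N(0,1)$ is independent of $\mathbf n_\xi$, and $\mathrm E|\mathbf n_\xi|^2\le1$.

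A *magnitude rule* estimates $\mu_\xi$ by $\delta(W_\xi,|\mathbf Q_\xi|)$. Here $\delta$ is any measurable function, which may depend on the subband and on $N$. An example is
$$\hat\mu_\xi=W_\xi\,\mathbf 1\{W_\xi^2+C_L|\mathbf Q_\xi|^2\ge\lambda^2,\ |W_\xi|\ge\tau\}.\tag{1}$$

Hyperanalytic thresholding is (1) with $\tau=0$. The *standard tuning* has $\lambda^2=(2+o(1))\log K$, with $C_L=3$ for the hypercomplex bank and $C_L=1$ otherwise. It includes the thresholds of [1].

**Definition III.1 (Peak Risk).** For fixed $\gamma>0$, let $P_\gamma$ be the supremum of
$$\mathrm E\big(\delta(\mu+Z,|\nu+\mathbf n|)-\mu\big)^2$$
over all subbands and all $(\mu,\nu)$ with $|\nu|=\gamma|\mu|$.

The case $\gamma=1$ is that of equal means, plotted in [1, Fig. 2(b)]. Hard thresholding has $P_\gamma=(2+o(1))\log K$.

### B. Magnitude Away from Image Features

Let $w=\psi(-\,\cdot)*v$, so that the quadrature mean at position $x$ of $\mathcal D$ is $(w*q)_x$. For finite $A$ define
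$$\Phi(\theta)=\sum_{x\in G}\min\{|(w*\theta)_x|^2,1\},\qquad 
\Lambda=\max_{0<\|\theta\|_\infty\le A}\frac{\Phi(\theta)}{|\operatorname{supp}\theta|}.$$
We call $\Lambda$ the *spill*. It measures how many quadrature means one pixel of a feature can disturb.

**Lemma 1 (Spill of an Odd Bank).** *Every odd bank has $1+\Lambda\ge c\min(A^{2/3},\omega^{-1/2})$.*

**Lemma 2 (Spill and Spread).** *Let $f'=f_*-(1/N,0)$. For large $N$, every odd bank with $|V(f')|\ge1/2$ has*
$$1+\Lambda\ge c\min\{A/\log N,\ K/(1+D)^2\}.$$

**Lemma 3 (Spill of the Hypercomplex Bank).** *For large $N$, the hypercomplex bank has $\Lambda\ge c\min(A,K)$.*

*Proof:* See Appendix B for all three lemmas.

Lemma 2 applies to every quadrature system and to the Riesz bank. For finite $A$ we obtain $\Lambda\ge K^{\kappa-o(1)}$ in each of the following cases.

| Case | Banks | Exponent $\kappa$ |
|---|---|---|
| (a) | odd, with defect $O(K^{-b})$ for fixed $0<b\le1$ | $\min(2a/3,\ b/2)$ |
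| (b) | localized quadrature systems, or hypercomplex | $\min(a,1)$ |
| (c) | Riesz | $\min(a,1/2)$ |

All quadrature systems belong to case (a) with $b=1$. The table also defines $\kappa$ for $a=\infty$.

### C. Risk Calculations

Spill gives a lower bound on the risk through the following images.

**Lemma 4 (Random Sparse Images).** *Let $A\le K$ and $\Lambda\ge1$. There is a random image $q_0$, with shift-invariant law and $\|q_0\|_2\le K^3$, such that for $t\ge0$ and $\xi\in\mathcal D$,*
$$\mathrm E\,\mathcal B_A(tq_0)\le C(J+t^2)\frac K\Lambda,\qquad 
\mathrm P\big(|\nu_\xi(q_0)|\ge\tfrac12\big)\ge\frac1{96},\qquad 
\mathrm P\big(\mu_\xi(q_0)\ne0\big)\le\frac C\Lambda .$$

For the upper bounds, let $\mathcal N(q)$ be the number of $\xi$ with $|\nu_\xi(q)|>1$.

**Lemma 5 (Number of Large Quadrature Means).** *Every bank satisfies*
$$\mathcal N(q)\le C\big(A\|v\|_1+\|v\|_1^2\big)\mathcal B_A(q).$$
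*If $|V-S|\le\varepsilon$ for a bank $s$ with $n$ taps, then also*
$$\mathcal N(q)\le C(n+\varepsilon^2A^2)\mathcal B_A(q),$$
*the second term being absent when $\varepsilon=0$.*

**Lemma 6 (Risk with Two Thresholds).** *With the standard tuning and $0\le\tau\le\lambda$, rule (1) satisfies, uniformly in $q$,*
$$\mathrm E\|\hat q-q\|_2^2\le K^{o(1)}\big\{\mathcal B_\infty(q)+e^{-\tau^2/2}\mathcal N(q)\big\}.$$

**Theorem 1 (Oracle Factor of Hyperanalytic Thresholding).** *Consider hyperanalytic thresholding, with or without cycle-spinning.*

1. *In each of cases (a)–(c), and for any tuning with $\lambda^2/C_L\le K^{o(1)}$, we have $\rho_A\ge K^{\kappa-o(1)}$.*
2. *With the standard tuning, $\rho_A=K^{\kappa+o(1)}$ for every bank in case (b). The same holds for some bank in case (a), which can be taken to be a quadrature system when $b=1$.*

*Proof:* See Appendix C for Lemmas 4–6 and the theorem.

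The proof exhibits random images on which hard thresholding has mean risk at most $K^{1-\kappa+o(1)}$, whilst hyperanalytic thresholding has mean risk at least $cK$. The latter is a fixed fraction of the risk of not denoising at all.

### D. Threshold Choice

A different rule can avoid this loss, but only by killing moderately large coefficients even when their quadrature magnitude is large.

**Theorem 2 (Limit of All Magnitude Rules).** *Fix $\gamma>0$.*

1. *In each of cases (a)–(c), every magnitude rule with $\rho_A\le K^{o(1)}$ has*
$$P_\gamma\ge(2\kappa-o(1))\log K.$$
2. *For the banks of Theorem 1(2), use (1) with the standard $C_L$, $\lambda^2=2\log K$ and $\tau^2=2\kappa\log K$. Then $\rho_A\le K^{o(1)}$ and*
$$P_\gamma\le\Big(2\max\Big\{\kappa,\frac1{1+C_L\gamma^2}\Big\}+o(1)\Big)\log K.$$

**Corollary 1 (The Gain at Equal Means).** *Among magnitude rules with $\rho_A\le K^{o(1)}$, the least possible value of $P_1/(2\log K)$ is asymptotically*

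1. *$1/2$, when $A=\infty$ and the quadrature system may be chosen freely;*
2. *$1$, when $A=\infty$ and the system is localized;*
3. *$\max\{\min(a,1),1/4\}$, for the hypercomplex bank.*

*Proof:* See Appendix D for the theorem and the corollary.

Thus the hypercomplex gain of four is compatible with an oracle inequality precisely when $a\le1/4$.

## IV. Examples

*One bright pixel.* Let $q$ equal $N$ at the origin and zero elsewhere. Its signal-to-noise ratio, as defined in [1], is one. Hard thresholding has risk $O(\log^2N)$.

By (3) in Appendix B, the hypercomplex bank has $|\nu_\xi|\ge\lambda+2$ at $cN/\lambda$ or more indices of $\mathcal D$. At each of them the event $|\mathbf n_\xi|\le2$ has probability at least $3/4$, is independent of $Z_\xi$, and forces the coefficient to be kept. With the standard tuning and no cycle-spinning, the risk is therefore at least $cN/\sqrt{\log N}$.

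*Short filters.* Replace the Riesz transforms by fixed odd filters of finite support that form a bank. Lemmas 5 and 6 give $\rho_\infty\le K^{o(1)}$ for hyperanalytic thresholding. The obstruction is therefore removed by giving up exact energy conservation. Theorem 1 shows that this is necessary: no odd bank with defect $O(K^{-b})$, $b>0$, achieves the same.

## V. Conclusions

Exact quadrature and the oracle inequality are in conflict on a pixel grid, for every compactly supported orthonormal separable wavelet. We have found the exponent of the loss for the best quadrature system, for all localized systems and for the hypercomplex transform. We have also found the gain that survives when a magnitude rule is required to avoid the loss. In practice the results favour short approximate filters, or a second threshold on the coefficient itself.

Three questions remain. Our optimal systems have a number of components that grows with $K$, and we do not know the best exponent for bounded $L$. For the Riesz bank we have given only lower bounds. Theorem 2 does not cover rules that use the direction of $\mathbf Q_\xi$ as well as its length.

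## Appendix

### A: Sparse Sums of Squares

**Proof of Proposition 1.** Call a function of $f$ a *square of size $p$* if it equals $|S|^2$ for a real vector filter $s$ with at most $p$ taps. Call it an odd or even square if $s$ can be taken odd or even.

Adding squares concatenates the filters, so sizes add. Multiplying squares convolves all pairs of components, so sizes and parities multiply. The even and odd parts of $s$ have real and imaginary transforms. Hence a square of size $p$ is the sum of an even and an odd square, each of size at most $2p$. It follows that:

(∗) *If $B$ is both an odd and an even square of size $p'$, and $\Psi$ is any square of size $p$, then $B\Psi$ is an odd square of size at most $4pp'$.*

*A function with both parities.* The function $\sin^2(2\pi f\cdot x)$ is an odd square of size 2. Iterating $\sin^2t=\sin^4t+\frac14\sin^22t$ gives
$$\sin^2t=\sum_{j=0}^{J_0-1}4^{-j}\sin^4(2^jt),\qquad t\in\tfrac{2\pi}N\mathbb Z .$$
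Each $\sin^2(2^jt)$ is a cosine polynomial with at most three taps. So $\sin^2(2\pi f\cdot x)$ is also an even square of size $3J_0$.

Let $m=\lceil\sqrt{\log K}\,\rceil$ and $d=\lceil8n^{1/m}\log(8K)\rceil$. Then $d=K^{o(1)}$ and $d^m\le nK^{o(1)}$. Draw $x_1,\dots,x_d$ independently and uniformly from $G$, and put
$$\Gamma(f)=\Big|\frac1d\sum_{j=1}^de^{-4\pi if\cdot x_j}\Big|^2 .$$
This is a square of size $d$, and equals one on $T$.

Outside $T$ the summands have mean zero. Apply Hoeffding's inequality to their real and imaginary parts and take a union bound over $f$. With probability at least $1/2$,
$$\Gamma\le\frac{4\log(8K)}d\le\tfrac12n^{-1/m}\quad\text{outside }T.$$
Fix such a choice, so that $\Gamma^m\le1/(2n)$ outside $T$. The function
$$B=1-\Gamma=\frac2{d^2}\sum_{j,j'}\sin^2\big(2\pi f\cdot(x_j-x_{j'})\big)$$
is both an odd and an even square of size $K^{o(1)}$.

Let $F=1-|V_0|^2$. Every strictly positive trigonometric polynomial on the torus is a finite sum of squared moduli of trigonometric polynomials [17]. As $F$ is even, we may average this representation at $f$ and $-f$, which separates the real and imaginary parts of the coefficients. So $F$ is a square of bounded size.

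*Part 1.* By (∗),
$$F(1-\Gamma^m)=B\cdot F\sum_{j=0}^{m-1}\Gamma^j$$
is an odd square $|S'|^2$ of size $nK^{o(1)}$. Take $S=(V_0,S')$. Then $|S|^2=1-F\Gamma^m$ lies in $[1-1/(2n),1]$ outside $T$, which bounds the defect.

Take $V=(V_0,\,S'/\sqrt{1-\Gamma^m})$ outside $T$ and $V=0$ on $T$. This is a quadrature system, and $|V-S|\le1/(2n)$.

*Part 2.* Take $n=N$. Let $\Theta=\Gamma^m/(1-\Gamma)$ outside $T$ and $\Theta=0$ on $T$. Then $\Theta$ is even and $0\le\Theta\le1/N$. Hence $\Theta=\sum_x\alpha_x\cos(2\pi f\cdot x)$ with
$$\sum_x|\alpha_x|\le N\|\Theta\|_2\le1 .$$
Writing $x=(x^1,x^2)$, we have
$$1+\Theta=1-\sum_x|\alpha_x|+\sum_x\frac{|\alpha_x|}2\Big|e^{-2\pi if_1x^1}+\mathrm{sgn}(\alpha_x)e^{2\pi if_2x^2}\Big|^2 .$$
All taps here lie on the two axes, so $1+\Theta$ is a square of size $2N$.

Therefore $\Psi=1+\Theta+\sum_{j=1}^{m-1}\Gamma^j$ is a square of size $NK^{o(1)}$, and $B\Psi=1$ outside $T$. By (∗), $BF\Psi$ is an odd square $|S'|^2$ of size $NK^{o(1)}$. Take $V=(V_0,S')$. ∎

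### B: Spill

We use one decomposition repeatedly. If $\sum_x\min(|y_x|^2,1)\le R$, then separating the entries of modulus above one gives
$$y=y'+y'',\qquad|\operatorname{supp}y'|\le R,\qquad\|y''\|_2^2\le R.\tag{2}$$

**Proof of Lemma 1.** Let $\theta$ be a single pixel of height $A$. By (2), $w=w'+w''$, where $w'$ has at most $\Lambda$ taps and $\|w''\|_2\le\sqrt\Lambda/A$.

Put $U=|\hat\psi|^2\le4$. The filter $\psi*w$ is odd and has transform $UV$. Let $s$ be the odd part of $\psi*w'$. It has at most $C\Lambda$ taps, and $\psi*w-s$ is the odd part of $\psi*w''$. Hence
$$\big\|U-|S|\big\|_2\le\big\|U(1-|V|)\big\|_2+\|UV-S\|_2\le4\sqrt\omega+2\sqrt\Lambda/A=:\Delta .$$

The trigonometric polynomial $g=U^2-|S|^2$ has $p\le C(1+\Lambda)^2$ terms. Since $s$ is odd, $S(f_*)=0$, and so $M:=\|g\|_\infty\ge g(f_*)=16$. At every frequency,
$$(U+|S|)^2\le2(2U^2-g)\le2(32+M)\le6M .$$
The Cauchy–Schwarz inequality and Parseval's identity now give
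$$M^2\le p\|g\|_2^2\le6pM\Delta^2 .$$
Thus $1\le C(1+\Lambda)^2(\omega+\Lambda/A^2)$, which proves the lemma. ∎

**Proof of Lemma 2.** Put $w^\circ_x=(-1)^{x^1+x^2}w_x$. Its transform vanishes at $0$. At $f''=(-1/N,0)$ it has modulus $|\hat\psi(f')||V(f')|\ge3/4$ for large $N$.

Let $\beta_j$ be the uniform probability on $\{0,\dots,2^j-1\}^2$, for $0\le j\le I:=J_0-1$. Apply (2) to $w*\theta$, where $\theta$ is the checkerboard patch $A4^j(-1)^{x^1+x^2}\beta_j$. This gives
$$w^\circ*\beta_j=s_j+r_j,\qquad|\operatorname{supp}s_j|\le\Lambda4^j,\qquad\|r_j\|_2\le\frac{\sqrt\Lambda}{A2^j}.$$

We have $\beta_{j+1}=\pi_j*\beta_j$, with $\pi_j$ uniform on $\{0,2^j\}^2$. Therefore
$$s_{j+1}-\pi_j*s_j=\pi_j*r_j-r_{j+1}.$$
The left side has at most $8\Lambda4^j$ nonzero entries. The right side has $\ell^2$ norm at most $3\sqrt\Lambda/(A2^{j+1})$. Their common $\ell^1$ norm is thus at most $5\Lambda/A$. Also $\|r_I\|_1\le N\|r_I\|_2\le2\sqrt\Lambda/A$. Summing over $j$,
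$$\|(w^\circ-s_0)*\beta_I\|_1\le\Delta:=5J_0(1+\Lambda)/A .$$

If $\Delta>1/12$ the lemma follows, so suppose $\Delta\le1/12$. Since $\hat\beta_I(0)=1$ and $|\hat\beta_I(f'')|\ge2/\pi$, we get $|\hat s_0(0)|\le\Delta$ and $|\hat s_0(f'')|\ge3/4-2\Delta$. The filter $s_0$ is the restriction of $w^\circ$ to at most $\Lambda$ points, so
$$\frac12\le|\hat s_0(f'')-\hat s_0(0)|\le\frac{2\pi}N\sqrt\Lambda\Big(\sum_x|x|^2|w_x|^2\Big)^{1/2}\le\frac{C\sqrt\Lambda\,(1+D)}N .$$
This gives $\Lambda\ge cK/(1+D)^2$. ∎

**Proof of Lemma 3.** The one-dimensional periodic Hilbert kernel equals $\frac2N\cot(\pi j/N)$ for odd $j$, and zero for even $j$. The even-indexed and odd-indexed entries of $h$ have sums $\pm1/\sqrt2$.

The convolution of this kernel with the reversed filter $h$ therefore has modulus
$$\frac{\sqrt2}N\cot(\pi j/N)+O(j^{-2})\ge c/j,\qquad j_0\le j\le N/4,$$
where $j_0$ depends only on $h$. The third component of $w$ is a constant multiple of the tensor square of this sequence. Hence
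$$|w_x|\ge\frac c{x^1x^2},\qquad j_0\le x^1,x^2\le N/4.\tag{3}$$
Take a single pixel of height $A$, and sum over $j_0\le x^1,x^2\le\min(\sqrt A,N/4)$. ∎

### C: The Oracle Factor

**Proof of Lemma 4.** Let $\theta$ attain the spill. Put $y=w*\theta$ and $p=1/\Phi(\theta)\le1$. Define
$$q_0=\sum_{z\in G}\sigma_z\,\theta(\cdot-z),$$
where the $\sigma_z$ are independent, equal to $1$ or $-1$ with probability $p/2$ each, and zero otherwise. Clearly $\|q_0\|_2\le NKA\le K^3$.

Each pixel is nonzero with probability at most $p|\operatorname{supp}\theta|=1/\Lambda$, which gives the third assertion. Moreover
$$\mathrm E\|q_0\|_2^2=Kp\|\theta\|_2^2\le KA^2/\Lambda .$$
Every shift of $q_0$ has at most $CJ|\operatorname{supp}q_0|$ nonzero wavelet coefficients. Since $\Lambda\le K$, the first assertion follows.

At position $x$ of $\mathcal D$ we have $\nu=\sum_z\sigma_zy_{x-z}$. The variable $X=\sum_z\sigma_z^2\min(|y_{x-z}|^2,1)$ has $\mathrm EX=1$ and $\mathrm EX^2\le2$. The Paley–Zygmund inequality gives $\mathrm P(X\ge\frac12)\ge\frac18$.

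Given the $\sigma_z^2$, the vector $\nu$ is a Rademacher sum with $\mathrm E|\nu|^2\ge X$ and $\mathrm E|\nu|^4\le3(\mathrm E|\nu|^2)^2$. The same inequality gives $|\nu|^2\ge X/2$ with conditional probability at least $\frac1{12}$. This proves the second assertion. ∎

**Proof of Lemma 5.** Write $\mathcal B=\mathcal B_A(q)$. By (2), the wavelet coefficient vector of $q(\cdot-x)$ is $b^x+c^x$, where $|\operatorname{supp}b^x|\le\mathcal B$ and $\|c^x\|_2^2\le\mathcal B$. Also $\|b^x\|_1\le\sqrt{\mathcal B}\,\|q\|_2\le A\mathcal B$. Now
$$\nu=\sum_xv_xb^x+\sum_xv_xc^x .$$
The first sum has $\ell^1$ norm at most $A\|v\|_1\mathcal B$. The second has squared $\ell^2$ norm at most $\|v\|_1^2\mathcal B$. The inequalities of Markov and Chebyshev give the first bound.

For the second bound, decompose the coefficients of $s*q$ in the same way. The first sum has at most $n\mathcal B$ nonzero entries. The second has squared norm at most $\|s\|_1^2\mathcal B\le n\mathcal B$. Finally, $\|(v-s)*q\|_2^2\le\varepsilon^2A^2\mathcal B$. ∎

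**Proof of Lemma 6.** Put $X=(Z,\sqrt{C_L}\,\mathbf n)$. Its covariance has trace at most $1+C_L$ and operator norm at most one. This is immediate for $C_L=1$. For the hypercomplex bank, separability makes the four entries uncorrelated, each with variance at most one. Gaussian concentration gives
$$\mathrm P\big(|X|>\sqrt{1+C_L}+t\big)\le e^{-t^2/2}.$$

The risk of one coefficient is $\mathrm E[Z^2;\text{kept}]+\mu^2\mathrm P(\text{killed})$. A killed coefficient has $|\mu|\le\lambda+|Z|$, so this risk is always at most $C\lambda^2$. We use that bound when $|\mu|>1$.

When $|\mu|\le1$, the second term is at most $\mu^2$, and there are two cases for the first.

- If $|\nu|\le1$, keeping requires $|X|\ge\lambda-\sqrt{1+C_L}$. The first term is then at most $K^{-1+o(1)}$.
- If $|\nu|>1$, keeping requires $|Z|\ge\tau-1$. The first term is then at most $K^{o(1)}e^{-\tau^2/2}$.

Summing over $\xi$ proves the lemma. ∎

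**Proof of Theorem 1.** *Lower bound.* The factor $\rho_A$ increases with $A$, and $\kappa$ is constant for $a\ge1$. We may therefore assume $a\le1$.

Take $q=tq_0$, with $q_0$ from Lemma 4 and $t=2(\lambda/\sqrt{C_L}+2)\le K^{o(1)}$. Since $\mathrm P(|\mathbf n_\xi|\le2)\ge3/4$,
$$\mathrm P\big(C_L|\mathbf Q_\xi|^2\ge\lambda^2\big)\ge1/128,\qquad\xi\in\mathcal D.$$

For any $\xi$, condition on $q$ and $\mathbf n_\xi$. The estimate $\hat\mu_\xi$ is then a nondecreasing function of $Z_\xi$, so $\mathrm E[(\hat\mu_\xi-\mu_\xi)Z_\xi]\ge0$. This conditional expectation equals one on the event displayed above. Hence
$$\mathrm E\langle\hat q-q,\epsilon\rangle\ge K/512 .$$

By shift invariance this holds for every shifted basis, and so for any average of the resulting estimates. The Cauchy–Schwarz inequality gives $\mathrm E\|\hat q-q\|_2^2\ge K/512^2$. On the other hand, $\mathrm E\,\mathcal B_A(q)\le K^{1-\kappa+o(1)}$. Taking the ratio proves part 1.

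*Upper bound.* By Lemma 6 it suffices to show that
$$\mathcal N(q)\le K^{\kappa+o(1)}\mathcal B_A(q).\tag{4}$$
Cycle-spinning is then covered by convexity and the shift invariance of $\mathcal B_A$.

In case (b), the hypercomplex bank has $\|v\|_1=O(\log^2N)$. A localized system has $\|v\|_1\le C(1+D)\sqrt{\log N}$, by the Cauchy–Schwarz inequality. So (4) follows from the first bound of Lemma 5 and from $\mathcal N\le K$.

In case (a) we use the second bound of Lemma 5, with a bank from Proposition 1.

- If $2a/3\le b/2$, take the system $v$ of part 1 with $n=A^{2/3}$.
- If $2a/3>b/2$ and $b<1$, take the bank $s$ of part 1 with $n=K^{b/2}$.
- If $2a/3>b/2$ and $b=1$, take the system of part 2.

Each choice has the required defect and satisfies (4). ∎

### D: The Peak Risk

**Proof of Theorem 2.** For part 1 we may again assume $a\le1$. Write $\ell=\log K$. Let $\delta$ be the rule used on $\mathcal D$, and put $g(m)=\mathrm E\,\delta(Z,m)^2$.

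*The rule is small on noise, at most magnitudes.* Take $q=tq_0$, with $q_0$ from Lemma 4. Let $t$ be independent of everything else, with density proportional to $1/t$ on $[K^{-3},2(\ell+2)]$.

Fix $\xi\in\mathcal D$ and put $\nu^0=\nu_\xi(q_0)$, so that $|\nu^0|\le K^3$. The event
$$\mu_\xi(q_0)=0,\qquad|\nu^0|\ge\tfrac12,\qquad|\mathbf n_\xi|\le2$$
has probability at least $c$. Condition on $q_0$ and $\mathbf n_\xi$ in this event.

The variable $s=t|\nu^0|$ has density at least $c/\ell^2$ on $[1,\ell+2]$. As a function of $s$, the magnitude $|\mathbf Q_\xi|$ is 1-Lipschitz. It is at most 3 at $s=1$ and at least $\ell$ at $s=\ell+2$. Since $W_\xi=Z_\xi$ is independent of it, the mean risk at $\xi$ is at least $c\ell^{-2}\int_3^\ell g$.

Sum over $\mathcal D$ and use $\mathrm E\,\mathcal B_A(q)\le C\ell^2K/\Lambda$. This gives
$$\int_3^\ell g(m)\,dm\le C\ell^4\rho_A/\Lambda\le K^{-\kappa+o(1)}.\tag{5}$$

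*Change of measure.* Fix $0<\beta<\kappa$ and a unit vector $\mathbf e\in\mathbb R^L$. Let $\mu_0^2=2\beta\ell$, and let $\mu$ be uniform on $[\mu_0-1,\mu_0]$. Put
$$W=\mu+Z,\qquad M=|\gamma\mu\mathbf e+\mathbf n|.$$
The event $\mathcal E=\{|Z|\le\ell^{1/4},\ |\mathbf n|\le\ell^{1/4}\}$ has probability tending to one.

On $\mathcal E$, for large $K$, we have $M\in[3,\ell]$ and $\partial M/\partial\mu\ge\gamma/2$. Also on $\mathcal E$, the likelihood ratio of $N(\mu,1)$ to $N(0,1)$ at $W$ is at most
$$\exp(\mu_0^2/2+\mu_0\ell^{1/4})=K^{\beta+o(1)}.$$
Change the law of $W$, apply Markov's inequality, and then change variable from $\mu$ to $M$. By (5),
$$\mathrm P\big(|\delta(W,M)|>1,\ \mathcal E\big)\le K^{\beta+o(1)}\,\frac2\gamma\int_3^\ell g(m)\,dm\longrightarrow0 .$$
The risk averaged over $\mu$ is therefore at least $(1-o(1))(\mu_0-2)^2$. Letting $\beta$ increase to $\kappa$ proves part 1.

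For part 2, Lemma 6 and (4) give $\rho_A\le K^{o(1)}$. If $|\nu|=\gamma|\mu|$, a coefficient can be killed only when
$$|\mu|\le\max\Big\{\tau,\frac\lambda{\sqrt{1+C_L\gamma^2}}\Big\}+|X|,$$
with $X$ as in the proof of Lemma 6. Since $\mathrm E|X|^2\le4$, the bound on $P_\gamma$ follows. ∎

**Proof of Corollary 1.** All the assertions follow from Theorem 2, except the lower bound $1/4$ in part 3.

For that bound take $q=0$. Since $\mathcal B_A(0)=1$, we have $\mathrm E\,\delta(Z,|\mathbf n|)^2\le K^{-1+o(1)}$ on $\mathcal D$. On this subband the hypercomplex noise $\mathbf n$ has covariance $(\frac13+o(1))I_3$. A shift of $(Z,\mathbf n)$ by $(\mu,\mu\mathbf e)$ thus has squared Mahalanobis length $(4+o(1))\mu^2$.

Take $\mu^2=\frac12\beta\log K$ with $\beta<1$. Under the shifted law, the likelihood ratio is at most $K^{\beta+o(1)}$ with probability tending to one. Hence $|\delta|\le1$ with probability tending to one, and $P_1\ge(1-o(1))\mu^2$. Let $\beta$ increase to one. ∎
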